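# Identification of a potential from boundary measurements with finitely many interior sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether finitely many sources $f$ can determine the potential $c$ in the Neumann problem $-\Delta u+cu=f$ from boundary values of $u$, when $c$ is not confined to a finite-dimensional family. Let $d\ge3$, $r\ge2$ and $r>d/2$. We prove that any given uniformly positive potential in $L^r$ is singled out among all $L^r$ potentials by one measurement on an arbitrary open part of the boundary, for a Baire-generic source in $H^1(\Omega)^*$. A fixed generic source identifies a generic potential. In simply connected planar domains the same holds with full boundary data and two additional fixed boundary sources. We also show that two smooth sources, independent of the unknown, distinguish all uniformly positive piecewise analytic potentials with Lipschitz interfaces from data on a smooth boundary patch. One bounded source never does so. Finally, for smooth nonnegative sources the tangential cone condition fails near every such potential.

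**Key words.** Parameter identification, finitely many measurements, interior sources, uniqueness, free boundaries, tangential cone condition

**AMS subject classifications.** 35R30, 35J25, 35R35, 65J20

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $\Gamma$ be a nonempty open subset of $\partial\Omega$. We study the recovery of the potential $c$ in
$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad \partial u/\partial n=0\ \text{ on }\partial\Omega\tag{1.1}$$
from the traces on $\Gamma$ of the solutions generated by known sources $f_1,\dots,f_N$. If $u_f(c)$ denotes the solution of (1.1), the problem reads
$$F(c)=y,\qquad F=(F_{f_1},\dots,F_{f_N}),\qquad F_f(c):=u_f(c)|_\Gamma .\tag{1.2}$$

Jin [14, §4.3] used (1.2) to test his inexact Newton–Landweber iteration. He admits sources in $H^{-1}$ and potentials in $L^2$, and with 25 Gaussian sources on the unit square he obtains a good reconstruction of a piecewise constant potential. His convergence theory, however, produces the solution of (1.2) that is closest to the initial guess in a Bregman distance. It also needs the tangential cone condition
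$$\|F(\bar c)-F(c)-L(c)(\bar c-c)\|\le\eta\|F(\bar c)-F(c)\|,\qquad \eta<1,\tag{1.3}$$
for some bounded linear operators $L(c)$, and a null space condition, which for $L=F'$ reads
$$\mathcal N(F'(c^\dagger))\subset\mathcal N(F'(c)).\tag{1.4}$$
Both are required in a ball containing the sought solution $c^\dagger$. This raises a prior question: *can finitely many sources make $c^\dagger$ the only solution of (1.2)?*

A count of variables suggests that they cannot, since the unknown depends on $d$ variables and the data are finitely many functions of $d-1$ variables; compare [21, §1.1]. Accordingly, the results known to us for such local elliptic problems with finitely many boundary measurements restrict the unknown severely. One line of work treats special shapes, such as polygons and polyhedra [5, 8]. Another treats finite-dimensional families [2, 10]. There, random inputs have recently reduced the number of experiments [1], in some cases to one; see [23, 24]. Piecewise analytic coefficients were determined by Kohn and Vogelius [16], but from infinitely many measurements. All these works excite the medium from its boundary or exterior. We show that much more is possible when the source may be spread over $\Omega$, as in (1.1).

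Our first result, Theorem 3.3, requires no structure of the unknown. Let $d\ge3$ and let $c^\dagger$ be a uniformly positive potential in $L^r(\Omega)$, where $r\ge2$ and $r>d/2$. For a residual set of sources $f\in H^1(\Omega)^*$, the single measurement $F_f(c^\dagger)$ distinguishes $c^\dagger$ from every other potential in $L^r(\Omega)$, and $F_f'(c^\dagger)$ is injective. Moreover, a fixed generic source has this property for a residual set of $c^\dagger$. For simply connected planar domains with $\Gamma=\partial\Omega$, the same is true after adding two fixed sources carried by the boundary. The reason, when $d\ge3$, is that curves have zero capacity. A state $u$ can therefore be made to vanish along a fine network at negligible cost in $H^1$, and unique continuation carries the boundary data along that network.

Our second result, Theorem 3.6, gives sources that work for a whole class at once. If $\Gamma$ contains a smooth patch, two smooth sources make $F$ injective on the uniformly positive piecewise analytic potentials. The interfaces are unknown and merely Lipschitz, and the pieces may be arbitrary in number and topology. The first source is any nonzero nonnegative smooth function. The second is generic in $C^\infty$, or explicit if any prescribed finite smoothness is accepted.

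The proof combines known ideas. The first source forces an invisible interface to be smooth by free boundary theory, as in [3, 7, 21]. The second is a lacunary series that packs infinitely many experiments into one, an idea used for the wave equation by Helin, Lassas and Oksanen [11]. We separate its terms with the oscillating solutions used in boundary determination [16, 22], and we locate an accessible interface as in [16].

Section 2 collects the elliptic theory that we need, and Section 3 proves the two uniqueness theorems. Section 4 shows that one bounded source never suffices for piecewise constant potentials. It also shows that (1.3) and (1.4) both fail for the Gaussian sources of [14].

## 2. Preliminaries

Fix $\nu_0>0$ and an exponent $r\in[2,\infty)$ with $r>d/2$. For $d=2,3$ one may take $r=2$. Set
$$\mathcal A:=\{c\in L^r(\Omega):c\ge\nu_0\text{ a.e.}\}.$$
We write $H^1=H^1(\Omega)$. The embedding $H^1\subset L^{2r'}(\Omega)$ is compact, where $1/r+1/r'=1$. Hence for $q\in L^r(\Omega)$ the formula
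$$\langle A_qu,\varphi\rangle:=\int_\Omega(\nabla u\cdot\nabla\varphi+qu\varphi)$$
defines a bounded operator $A_q:H^1\to(H^1)^*$, and (1.1) means $A_cu=f$. For $c$ in an $L^r$-neighborhood of $\mathcal A$, the operator $A_c$ is invertible and its inverse depends analytically on $c$. In particular,
$$F_f'(c)h=-A_c^{-1}(h\,u_f(c))|_\Gamma .$$

By a *cylinder* for a Lipschitz hypersurface $S$ we mean an open coordinate cylinder $U$, centered on $S$, in which $S$ is a graph. We denote the two components of $U\setminus S$ by $U^\pm$ and write $S$ for $S\cap U$.

We use two standard facts [18, 19].

**(E1)** Let $c\in\mathcal A$, $\phi\in L^{r_0}(\Omega)$ with $r_0>d/2$, and $\tilde\phi\in L^\infty(\partial\Omega)$. The solution of $A_cz=\phi+\tilde\phi\,dS$ is Hölder continuous on $\overline\Omega$, with norm controlled by the norms of the data. It is positive on $\overline\Omega$ if the data are nonnegative and not both zero. The interior Hölder estimate, with $\|z\|_{H^1}$ added on the right, holds for $A_q$ uniformly for $q$ in bounded subsets of $L^r$.

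**(E2)** Let $k\ge1$ and let $S$ be a $C^{k+1,1/2}$ hypersurface lying in $\Omega$ or in $\partial\Omega$. Let $c$ be smooth up to $S$ from each side. Suppose that $A_cz=\phi\in C^k$ near $S$, with zero Neumann data if $S\subset\partial\Omega$. Then $z$ is $C^{k+1,1/2}$ up to $S$ from each side, with local norms bounded by $C(\|\phi\|_{C^k}+\|z\|_{H^1})$.

**Lemma 2.1.** *Let $O$ be a connected, relatively open subset of $\overline\Omega$ that meets $\Gamma$. Let $q\in L^r(\Omega)$ and $A_qz=\phi$, where the function $\phi$ vanishes in $O$. If $z|_\Gamma=0$, then $z=0$ in $O\cap\Omega$.*

*Proof.* Near a point of $O\cap\Gamma$, the extension of $z$ by zero is a weak solution of $-\Delta z+qz=0$. Since $O\cap\Omega$ is connected, the unique continuation theorem for $L^r$ potentials [13] applies. $\square$

The following regularity theorem is due to Caffarelli [6], Kinderlehrer and Nirenberg [15], and Andersson, Lindgren and Shahgholian [4]. See [21, Theorem 1.4 and §1.3] for this form.

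**Proposition 2.2.** *Let $U$ be a cylinder for a Lipschitz hypersurface $S$. Let $w\in H^2(U)$ vanish in $U^-$ and satisfy $\Delta w=g$ in $U^+$, where $g\in C^{k,1/2}(U)$, $k\ge1$, has no zeros. Then $S$ is of class $C^{k+1,1/2}$.*

## 3. Uniqueness with finitely many sources

### 3.1. Rough sources and arbitrary potentials

In this subsection the last source $f_N\in(H^1)^*$ is variable and we work under the following hypothesis.

**Assumption 3.1.** One of the following holds:

(a) $d\ge3$ and $N=1$.

(b) $d=2$, $\Omega$ is simply connected, $\Gamma=\partial\Omega$ and $N=3$. Moreover $f_k=\phi_k\,dS$ for $k=1,2$, where $\phi_1,\phi_2\in L^\infty(\partial\Omega)$ are fixed, linearly independent, and $\phi_1\ge0$.

We call $u=(u_1,\dots,u_N)\in(H^1)^N$ *determining* if the relations
$$q,h\in L^r(\Omega),\quad w\in(H^1)^N,\quad A_qw_k=hu_k,\quad w_k|_\Gamma=0\quad(1\le k\le N)\tag{3.1}$$
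imply $h=0$. Let $E_n$ be the set of $u$ for which (3.1) has a solution with
$$\|q\|_{L^r},\ \|h\|_{L^r},\ \|w\|_{H^1}\le n,\qquad \|h\|_{(H^1)^*}\ge1/n .$$
We call such a triple $(q,h,w)$ a *witness* for $u$. Thus $u$ is determining if and only if it lies in no $E_n$.

**Lemma 3.1.** *Let $u^j\to u$ in $(H^1)^N$, where $u^j\in E_n$ has the witness $(q_j,h_j,w^j)$. Then a subsequence of the witnesses converges weakly to a witness $(q,h,w)$ for $u$. In particular $E_n$ is closed. If $\{u^j\}$ is bounded in $L^\infty$, then $w^j\to w$ locally uniformly in $\Omega$ along this subsequence.*

*Proof.* Extract weakly convergent subsequences. Then $w^j\to w$ and $u^j\to u$ strongly in $L^{2r'}$, so (3.1) passes to the limit. The lower bound on $h$ persists because the embedding $L^r\subset(H^1)^*$ is compact. The last assertion follows from the interior estimate in (E1). $\square$

The main step is to show that these closed sets are small.

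**Lemma 3.2.** *Let Assumption 3.1 hold, let $c^\dagger\in\mathcal A$, and set $u_k=u_{f_k}(c^\dagger)$ for $k<N$. Then $\{u_N\in H^1:(u_1,\dots,u_N)\in E_n\}$ is nowhere dense for every $n$.*

*Proof.* The set is closed. Suppose that it has an interior point. Since polynomials are dense in $H^1$, we may take this point $u_N$ to be a nonzero polynomial. We will construct $u_N^j\to u_N$ in $H^1$, bounded in $L^\infty$, such that the limiting witness of Lemma 3.1 has $h=0$. This is a contradiction.

*Case (a).* Fix $x_0\in\Gamma$ and a dense sequence $x_1,x_2,\dots$ in $\Omega$. Let $K_j\subset\Omega\cup\{x_0\}$ be a connected finite union of segments containing $x_0,\dots,x_j$. Since $d\ge3$, the set $K_j$ has zero $H^1$-capacity. Hence there is $\theta_j\in C_c^\infty(\mathbb R^d)$ with
$$0\le\theta_j\le1,\qquad\theta_j=1\text{ near }K_j,\qquad\|\theta_j\|_{H^1}\le1/j .$$
Put $u_1^j=(1-\theta_j)u_1$. For large $j$ this function has a witness $(q_j,h_j,w^j)$. As $u_1^j$ vanishes near $K_j$, Lemma 2.1 gives $w^j(x_i)=0$ for $1\le i\le j$. The limit $w$ is continuous and vanishes on a dense set, so $w=0$. Therefore $hu_1=0$, and $h=0$.

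*Case (b).* By (E1), $u_1,u_2\in C(\overline\Omega)$ and $u_1>0$ on $\overline\Omega$. Set
$$g=u_2/u_1,\qquad J=u_1\nabla u_2-u_2\nabla u_1=u_1^2\nabla g .$$
Then $\operatorname{div}J=0$ in $\Omega$, so $g$ obeys the maximum principle. Also $g$ is not constant on any disc. Otherwise unique continuation would make $u_1,u_2$, and hence $\phi_1,\phi_2$, linearly dependent.

Enumerate the discs $B_i\Subset\Omega$ with rational centers and radii. Choose points $x_i^\pm\in B_i$ and pairwise distinct numbers $\alpha_i$ with $g(x_i^-)<\alpha_i<g(x_i^+)$. By the maximum principle there are paths $P_i^\pm$ in $\overline\Omega$ from $x_i^\pm$ to $\partial\Omega$ on which $\pm(g-\alpha_i)>0$.

Given $j$, take $\beta_j\ge j$ so large that $g_j:=g-u_3/(\beta_ju_1)$ satisfies $\pm(g_j-\alpha_i)>0$ on $P_i^\pm$ for all $i\le j$. The closed set $\{g_j=\alpha_i\}$ separates $x_i^+$ from $x_i^-$ in $\overline\Omega$. Now $\overline\Omega$ is a closed topological disc, hence unicoherent, so a single component $K_{ij}$ of this set separates them [17, §57]. This component meets the segment $[x_i^-,x_i^+]\subset B_i$, at a point $x_{ij}$, say. It also meets the path formed by $P_i^-$, an arc of $\partial\Omega$, and $P_i^+$. As it avoids $P_i^\pm$, it meets $\partial\Omega$.

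Fix $\theta\in C_c^\infty(\mathbb R)$ with $\theta(\tau)=\tau$ for $|\tau|\le1$, and put
$$\psi_{ij}=\beta_j(u_2-\alpha_iu_1)-u_3=\beta_ju_1(g_j-\alpha_i),\qquad u_3^j=u_3+\sum_{i\le j}\delta_j\,\theta(\psi_{ij}/\delta_j).$$
For small $\delta_j$ the summands have disjoint supports. They tend to zero in $H^1\cap L^\infty$ as $\delta_j\to0$, because $\nabla\psi_{ij}=0$ a.e. on $\{\psi_{ij}=0\}$. We choose $\delta_j$ so small that $u_3^j-u_3$ has norm at most $1/j$ in both spaces.

On the neighborhood $\{|\psi_{ij}|<\delta_j\}$ of $K_{ij}$ we have $u_3^j=\beta_j(u_2-\alpha_iu_1)$. For a witness of $(u_1,u_2,u_3^j)$, Lemma 2.1 therefore gives
$$\big(w_2^j-\alpha_iw_1^j-\beta_j^{-1}w_3^j\big)(x_{ij})=0,\qquad g_j(x_{ij})=\alpha_i .$$
Letting $j\to\infty$, we find in each $\overline{B_i}$ a point where $w_2=gw_1$. By continuity $w_2=gw_1$ throughout $\Omega$.

Thus $w_k=\psi u_k$ for $k=1,2$, where $\psi=w_1/u_1$. Applying (E1) to $A_{\nu_0}w_1=(\nu_0-q)w_1+hu_1\in L^{3/2}$ shows that $\psi\in H_0^1\cap L^\infty$. All these functions are in $H^2_{\rm loc}$, and (3.1) gives
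$$0=u_2(-\Delta+q)w_1-u_1(-\Delta+q)w_2=2J\cdot\nabla\psi .$$
Testing $\operatorname{div}J=0$ with $g\psi^2\in H^1_0$, we obtain
$$0=\int_\Omega\psi^2J\cdot\nabla g=\int_\Omega w_1^2|\nabla g|^2 .$$
Since $w_1$ is continuous and $g$ is not constant on any disc, $w_1=0$. Hence $hu_1=0$, and $h=0$. $\square$

We say that $c^\dagger\in\mathcal A$ is *identified* by the sources if both of the following hold:

- $F'(c^\dagger)$ is injective on $L^r(\Omega)$.
- $c^\dagger$ is the only $c\in L^r(\Omega)$ for which the problems (1.1) with $f=f_1,\dots,f_N$ have weak solutions with traces $F(c^\dagger)$.

No sign, smallness or regularity condition is placed on the competitor $c$.

**Theorem 3.3.** *Let Assumption 3.1 hold.*

(i) *Every $c^\dagger\in\mathcal A$ is identified for a residual set of sources $f_N\in(H^1)^*$.*

(ii) *There is a residual set of $f_N\in(H^1)^*$, for each of which the identified potentials form a residual subset of $\mathcal A$.*

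*Proof.* Suppose that $u=(u_{f_k}(c^\dagger))_{k}$ is determining. If $A_c\tilde u_k=f_k$ and $\tilde u_k=u_k$ on $\Gamma$, then $w=\tilde u-u$ satisfies (3.1) with $q=c$ and $h=c^\dagger-c$. Hence $c=c^\dagger$. Taking $q=c^\dagger$ in (3.1) shows that $F'(c^\dagger)$ is injective. So $c^\dagger$ is identified.

The map $f_N\mapsto u_{f_N}(c^\dagger)$ is an isomorphism from $(H^1)^*$ onto $H^1$. By Lemma 3.2 and Baire's theorem, the set $R(c^\dagger)$ of $f_N$ for which $u$ is determining is a dense $G_\delta$ set. This proves (i).

For (ii), let $\{c_j\}$ be a dense sequence in $\mathcal A$ and let $f_N\in\bigcap_jR(c_j)$. The map $c\mapsto(u_{f_k}(c))_k$ is continuous, and the determining tuples form a $G_\delta$ set by Lemma 3.1. The preimage of this set is a $G_\delta$ subset of $\mathcal A$ containing every $c_j$. $\square$

**Remark 3.1.** When $c^\dagger$ is identified, (1.4) holds trivially. The solution of minimal Bregman distance sought in [14] is then $c^\dagger$ for every penalty that is finite at $c^\dagger$. Theorem 3.3 does not assert that $F$ is injective on all of $\mathcal A$, and it gives no stability estimate.

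### 3.2. Smooth sources and piecewise analytic potentials

In this subsection we assume that $\Gamma$ contains an open piece of $\partial\Omega$ of class $C^\infty$. Let $\mathcal P$ be the set of $c\in\mathcal A$ of the form
$$c=\sum_{j=1}^np_j\chi_{D_j}\quad\text{in }\Omega .\tag{3.2}$$
Here $n$ is arbitrary, each $D_j\subset\mathbb R^d$ is a bounded open set with Lipschitz boundary, and $p_j$ is real analytic near $\overline{D_j}$. The sets $D_j$ may overlap and may reach or cross $\partial\Omega$. We denote by $\mathcal P_0$ the subclass with constant $p_j$.

For $s>0$ define
$$\Lambda_s(x)=\sum_{j\ge1}\lambda_j^{-s}\cos(\lambda_jx_{\ell(j)}),\qquad\lambda_j=2^{j!},\tag{3.3}$$
where $\ell(j)=1$ for odd $j$ and $\ell(j)=2$ for even $j$. The series converges in $C^k$ for every $k<s$.

We first use one source to find a smooth interface at which two potentials differ.

**Lemma 3.4.** *Let $f_1\in C^\infty(\overline\Omega)$ be nonnegative and nonzero. Let $c_1\ne c_2$ in $\mathcal P$ satisfy $F_{f_1}(c_1)=F_{f_1}(c_2)$. Then there are a $C^\infty$ hypersurface $S$ and a cylinder $U$ for it, centered at some $x_0$, such that:*

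(i) *Either $U\subset\Omega$, or $U\cap\Omega=U^+$ and $S\subset\Gamma$.*

(ii) *The potentials are smooth up to $S$ from each side, and $c_1-c_2=t^mh_0$ in $U^+$. Here $t=\operatorname{dist}(\cdot,S)$, $m\ge0$ is an integer, $h_0$ is smooth up to $S$, and $h_0(x_0)\ne0$.*

(iii) *If $f\in L^\infty(\Omega)$ and $F_f(c_1)=F_f(c_2)$, then $u_f(c_1)-u_f(c_2)$ has zero Cauchy data on $S$.*

*Proof.* Put $h=c_1-c_2$, and let $D_j$ run through the sets in the representations of both potentials.

We start with an observation. Every Lipschitz hypersurface $S$ has a cylinder in which each $\partial D_j$ is either absent or equal to $S$. To see this, treat the indices in turn. If $S\not\subset\partial D_j$, pass to a neighborhood of a point of $S\setminus\partial D_j$. If $S\subset\partial D_j$, then the two hypersurfaces coincide locally, by invariance of domain. In a small cylinder of this kind, each potential agrees on each side of $S$ with a function analytic in the whole cylinder.

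Apply the observation to a smooth piece of $\Gamma$, with $U^+=U\cap\Omega$. If $h\not\equiv0$ in $U^+$, we keep this cylinder, and (iii) is immediate.

Otherwise let $G$ be the component of $\Omega\setminus\operatorname{supp}h$ that contains $U^+$. By Lemma 2.1 and unique continuation, the difference in (iii) vanishes in $G$. The set $Z=\partial G\cap\Omega$ is nonempty and contained in $\operatorname{supp}h$. By analyticity $Z\subset\bigcup_j\partial D_j$. This is a finite union of closed sets. Hence there are an index $j$ and a new cylinder $U\subset\Omega$ for $S=\partial D_j$, centered on $Z$, with $Z\cap U\subset S$.

Each side $U^\pm$ is contained in $G$ or disjoint from it. At least one side is contained in $G$, and not both, since $Z\subset\operatorname{supp}h$. Say $U^-\subset G$. Then $S\subset Z\subset\operatorname{supp}h$. Applying the observation to $S$, we get a cylinder in which (iii) holds and $h\not\equiv0$ in $U^+$.

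In both cases $h$ agrees in $U^+$ with a nonzero function $\tilde h$ analytic in $U$. Let $m$ be the least order of vanishing of $\tilde h$ at points of $S$, and let $x_0\in S$ attain it.

If $m\ge1$, some derivative of $\tilde h$ of order $m-1$ vanishes on $S$ and has nonzero gradient at $x_0$. So $S$ is analytic near $x_0$, and (ii) follows from Taylor's formula.

It remains to prove that $S$ is smooth when $m=0$ and $U\subset\Omega$. Let $v_i=u_{f_1}(c_i)$, and let $\tilde c_i$ be the analytic extension of $c_i|_{U^+}$. The function $v_1-v_2$ vanishes in $U^-$ and satisfies
$$\Delta(v_1-v_2)=g:=\tilde c_1v_1-\tilde c_2v_2\quad\text{in }U^+ .$$
By (E1), $g(x_0)=\tilde h(x_0)v_1(x_0)\ne0$, so we may assume that $g$ has no zeros in $U$. Interior $W^{2,p}$ estimates give $g\in C^{1,1/2}(U)$, and Proposition 2.2 gives $S\in C^{2,1/2}$. Whenever $S\in C^{k+1,1/2}$, (E2) shows that $g|_{U^+}$ has local $C^{k+1,1/2}$ extensions across $S$. Proposition 2.2 then gives $S\in C^{k+2,1/2}$. By induction $S$ is smooth. $\square$

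Next we show that the lacunary source detects every such interface.

**Proposition 3.5.** *Let $c_1,c_2\in\mathcal P$ and a smooth hypersurface $S$ satisfy* (i) *and* (ii) *of Lemma 3.4. Let $f=f_0+\varepsilon\Lambda_s$ with $f_0\in C^\infty(\overline\Omega)$, $\varepsilon\ne0$ and $s>0$. Then $w=u_f(c_1)-u_f(c_2)$ does not have zero Cauchy data on $S$.*

*Proof.* Suppose that it does. Use normal coordinates $x=y+t\,\mathbf n(y)$, with $y\in S$ and $t>0$ in $U^+$. Choose $\ell\in\{1,2\}$ with $\mathbf n_\ell(x_0)^2\le1/2$, and put
$$a=\mathbf n_\ell,\qquad b=(1-a^2)^{1/2}=|\nabla_Sy_\ell| .$$
Fix an integer $M>s+m+4$.

*Step 1: test functions.* Solving for the Taylor coefficients in $t$ and applying Borel's lemma, we find a smooth $\Psi$ with
$$\nabla\Psi\cdot\nabla\Psi=O(t^\infty),\qquad\Psi=-\mathrm iy_\ell-b(y)t+O(t^2).$$
Since $b(x_0)\ge1/\sqrt2$, we may shrink $U$ so that $\operatorname{Re}\Psi\le-t/2$ and $|\nabla_y\Psi|\ge1/2$ in $U^+$. Take smaller cylinders $V\Subset V'\Subset U$ centered at $x_0$.

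Let $T=2\nabla\Psi\cdot\nabla+\Delta\Psi$, and let $\omega\in C_c^\infty(S\cap V)$. Since $\partial_t\Psi\ne0$ on $S$, we find in the same way smooth amplitudes supported in $V$ with
$$\omega_0|_S=\omega,\qquad T\omega_0=O(t^\infty),\qquad T\omega_l=(-\Delta+c_2)\omega_{l-1}+O(t^\infty)\quad(1\le l\le M)$$
in $U^+$. Then $v_\lambda=e^{\lambda\Psi}\sum_{l=0}^M\lambda^{-l}\omega_l$ satisfies $(-\Delta+c_2)v_\lambda=O(\lambda^{-M})$ uniformly in $U^+$. Define
$$I_\lambda(z)=\int_{U^+}t^mh_0\,z\,v_\lambda\,dx .$$
We have $(-\Delta+c_2)w=-t^mh_0u_f(c_1)$ in $U^+$, and $w$ has zero Cauchy data on $S$. Green's formula therefore gives
$$I_\lambda(u_f(c_1))=O(\lambda^{-M}).\tag{3.4}$$
A direct estimate, and $M$ integrations by parts in $y$, give respectively
$$|I_\lambda(z)|\le C\lambda^{-m-1}\|z\|_{L^\infty(V^+)},\qquad|I_\lambda(z)|\le C\lambda^{-M}\|z\|_{C^M(\overline{V^+})}.\tag{3.5}$$

*Step 2: the response to one plane wave.* Let $z_\lambda=A_{c_1}^{-1}e^{\mathrm i\lambda x_\ell}$. If $U\subset\Omega$, set $\beta=0$. In the boundary case, choose a smooth $\beta$ with $\beta|_S=\mathrm ia/b$ and $\overline T\beta=O(t^\infty)$. We claim that in $V^+$
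$$z_\lambda=\lambda^{-2}\big(e^{\mathrm i\lambda x_\ell}+\beta e^{\lambda\overline\Psi}\big)+\rho_\lambda+\rho_\lambda',\tag{3.6}$$
where $\|\rho_\lambda\|_{L^\infty}=o(\lambda^{-2})$ and $\|\rho'_\lambda\|_{C^M(\overline{V^+})}=O(1)$.

To prove this, take $\zeta\in C_c^\infty(U)$ equal to $1$ on $V'$, and let $z^0$ be $\zeta$ times the first term on the right of (3.6). Then
$$A_{c_1}z^0=e^{\mathrm i\lambda x_\ell}+\lambda^{-2}\zeta\,(R_\lambda+N_\lambda\,dS)+Q_\lambda ,$$
where $Q_\lambda$ vanishes in $V'$ and is bounded in $(H^1)^*$. The interior error is
$$R_\lambda=c_1e^{\mathrm i\lambda x_\ell}+(-\Delta+c_1)(\beta e^{\lambda\overline\Psi}),$$
and its second term is $O(e^{-\lambda t/4})$. The boundary error $N_\lambda$ is absent if $U\subset\Omega$. Otherwise the choice of $\beta|_S$ cancels the part of the normal derivative of order $\lambda$, and leaves $N_\lambda=-e^{\mathrm i\lambda y_\ell}\partial_t\beta$.

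Both errors are bounded and tend weak-$*$ to zero, by the Riemann–Lebesgue lemma. By (E1) and the Arzelà–Ascoli theorem, their contribution $\rho_\lambda$ to $z_\lambda$ is $o(\lambda^{-2})$ uniformly. The remainder $\rho'_\lambda=-A_{c_1}^{-1}Q_\lambda$ is bounded in $H^1$ and solves the homogeneous problem in $V'$, so (E2) applies to it. This proves the claim.

The state generated by $\cos(\lambda x_\ell)$ is $\frac12(z_\lambda+\bar z_\lambda)$. Insert (3.6) into $I_\lambda$, use (3.5) for the remainders, and substitute $t=\tau/\lambda$ in the main terms. The main terms of $\bar z_\lambda$ retain the oscillating factor $e^{-2\mathrm i\lambda y_\ell}$ and disappear in the limit. We obtain
$$\lim_{\lambda\to\infty}\lambda^{m+3}I_\lambda(\operatorname{Re}z_\lambda)=\kappa:=\frac{m!}2\int_S\omega h_0\left(\frac1{(b-\mathrm ia)^{m+1}}+\frac{\beta}{(2b)^{m+1}}\right)dS .\tag{3.7}$$
At $x_0$ we have $|b-\mathrm ia|=1$, $|\beta|\le1$ and $2b\ge\sqrt2$. So the bracket is nonzero there. Taking $\omega\ge0$ nonzero with small support near $x_0$, we get $\kappa\ne0$.

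*Step 3: separating the terms.* Let $\lambda=\lambda_j$, where $j\to\infty$ through the indices with $\ell(j)=\ell$. Write
$$f=f^{\rm low}+\varepsilon\lambda^{-s}\cos(\lambda x_\ell)+f^{\rm high},$$
where $f^{\rm low}$ consists of $f_0$ and the terms of (3.3) with index less than $j$. Since $\lambda_{j-1}=\lambda^{1/j}$ and $\lambda_{j+1}=\lambda^{j+1}$,
$$\|f^{\rm low}\|_{C^M}\le Cj\lambda^{M/j},\qquad\|f^{\rm high}\|_{L^\infty}\le C\lambda^{-s(j+1)} .$$
By (E1), (E2) and (3.5), these two parts contribute $O(j\lambda^{-M+M/j})$ and $O(\lambda^{-s(j+1)})$ to $I_\lambda(u_f(c_1))$. Both are $o(\lambda^{-s-m-3})$. Hence (3.7) gives
$$\lambda^{s+m+3}I_\lambda(u_f(c_1))\to\varepsilon\kappa\ne0,$$
which contradicts (3.4). $\square$

We can now state the second main result.

**Theorem 3.6.** *Assume that $\Gamma$ contains an open $C^\infty$ piece of $\partial\Omega$, and let $f_1\in C^\infty(\overline\Omega)$ be nonnegative and nonzero. Then $(F_{f_1},F_{f_2})$ is injective on $\mathcal P$*

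(i) *for $f_2=f_0+\varepsilon\Lambda_s$, with any $f_0\in C^\infty(\overline\Omega)$, $\varepsilon\ne0$ and $s>0$;*

(ii) *for every $f_2$ in a residual subset of $C^\infty(\overline\Omega)$.*

*Proof.* Part (i) follows from Lemma 3.4 and Proposition 3.5.

For (ii), let $\mathcal P_n$ consist of the $c\in\mathcal P$ that have a representation (3.2) with $n$ terms and the following two properties:

- Each $D_j$ lies in the ball $B_n(0)$ and has the $1/n$-cone property.
- Each $p_j$ extends holomorphically, with modulus at most $n$, to the complex $1/n$-neighborhood of $D_j$.

A bounded open set has Lipschitz boundary if and only if it has the $\epsilon$-cone property for some $\epsilon>0$. For fixed $\epsilon$, such subsets of a ball form a compact family for simultaneous convergence of characteristic functions in $L^1$ and of closures in the Hausdorff distance [12, Theorems 2.4.7 and 2.4.10]. With Montel's theorem, this shows that the $\mathcal P_n$ are compact in $L^r$ and increase to $\mathcal P$.

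Let $O_n$ be the set of $f_2\in L^2(\Omega)$ for which $(F_{f_1},F_{f_2})$ separates all pairs in $\mathcal P_n$ at $L^r$-distance at least $1/n$. By compactness and the continuity of $(f,c)\mapsto F_f(c)$, the set $O_n$ is open in $L^2$.

Given $f_0\in C^\infty(\overline\Omega)$ and $k$, part (i) shows that $f_0+\varepsilon\Lambda_{k+1}\in O_n$ for every $\varepsilon\ne0$. By openness, the same is true when $\Lambda_{k+1}$ is replaced by a sufficiently long partial sum. The resulting source is smooth and is within $O(|\varepsilon|)$ of $f_0$ in $C^k$. Thus $O_n\cap C^\infty(\overline\Omega)$ is open and dense in $C^\infty(\overline\Omega)$, and the intersection over $n$ is the required set. $\square$

**Remark 3.2.** In contrast with Theorem 3.3, one pair of sources serves for every potential in the class, but the competitor must also belong to $\mathcal P$.

## 4. Examples

We give two negative results which delimit the preceding theorems.

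### 4.1. One bounded source

The number two in Theorem 3.6 is optimal, even for piecewise constant potentials and full boundary data. The construction is a partial balayage. The regularity of its free boundary comes from the directional monotonicity argument of [20, Chapter 4].

**Proposition 4.1.** *Let $f\in L^\infty(\Omega)$ and $c^\dagger\in\mathcal P_0$. Every $L^r$-neighborhood of $c^\dagger$ contains distinct $c_1,c_2\in\mathcal P_0$ with $u_f(c_1)=u_f(c_2)$ on $\partial\Omega$.*

*Proof.* We may assume that $f\ne0$. After a translation and a scaling of $f$, we have $0\in\Omega$, $u_f(c^\dagger)(0)=1$, and $c^\dagger$ equals a constant $k_0$ near $0$. Put
$$c_1=c^\dagger+2\chi_{B_\epsilon},\qquad u=u_f(c_1),\qquad u_\epsilon(y)=u(\epsilon y),\qquad\sigma=\epsilon^2(k_0+1).$$
Interior $W^{2,p}$ estimates give $u_\epsilon\to1$ in $C^1(\overline{B_3})$ as $\epsilon\to0$. Let $W$ minimize
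$$\int_{B_3}\Big(\tfrac12|\nabla W|^2+\tfrac12\sigma W^2+u_\epsilon(1-2\chi_{B_1})W\Big)$$
over the nonnegative functions in $H_0^1(B_3)$. By the standard theory of this obstacle problem, $W$ is bounded in every $W^{2,p}$ and
$$\Delta W=\big(\sigma W+u_\epsilon(1-2\chi_{B_1})\big)\chi_{\{W>0\}} .$$
As $\epsilon\to0$, it converges in $C^1$ to the minimizer $W_0$ of the limiting problem.

The function $W_0$ is radial and is positive exactly in $B_\varrho$, where $\varrho=2^{1/d}$. For $1\le\tau\le\varrho$ its radial derivative is $W_0'(\tau)=(\tau^d-2)/(d\tau^{d-1})$. So $W_0$ is convex in $\tau$ there, and $W_0\le\frac12|W_0'|$ for $\tau\ge1$.

Let $\delta=(\varrho-1)/4$ and $1+2\delta\le|y_0|\le2$. Let $e$ be a unit vector with $e\cdot y_0\le-\frac34|y_0|$. If $|y_0|\ge\varrho+\delta$, we also allow $e=0$. In either case $\partial_eW_0-W_0\ge0$ in $B_\delta(y_0)$.

Put $z=\partial_eW-W$ and $O=B_\delta(y_0)\cap\{W>0\}$. For small $\epsilon$, uniformly in $y_0$ and $e$, we have
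$$z\ge-\frac{\delta^2}{4d}\ \text{ on }\overline{B_\delta(y_0)},\qquad\Delta z=\sigma z+\partial_eu_\epsilon-u_\epsilon\le-\tfrac12\ \text{ in }O .$$
Moreover $z=0$ wherever $W=0$. Thus $z+|y-y_0|^2/(4d)$ is superharmonic in $O$ and nonnegative on $\partial O$. It follows that $z(y_0)\ge0$.

The choice $e=0$ shows that $W=0$ for $\varrho+\delta\le|y|\le2$. Uniform convergence gives $W>0$ on $\overline{B_{1+3\delta}}$. The other choices of $e$ show that, near each boundary point of $D=\{W>0\}\cap B_2$, the function $W$ is nondecreasing in an open cone of directions. Hence $D$ has Lipschitz boundary.

Finally, let $w(x)=\epsilon^2W(x/\epsilon)$ in $B_{2\epsilon}$ and $w=0$ elsewhere, and set $c_2=c^\dagger+\chi_{\epsilon D}$. Then $\Delta w=c_2w+(c_2-c_1)u$. So $u_f(c_2)=u+w$, which equals $u$ near $\partial\Omega$. $\square$

### 4.2. The Gaussian sources

We return to the sources used in [14, §4.3]. The next result applies to them at every $c^\dagger\in\mathcal P$. It also shows that injectivity of the derivative in Theorem 3.3 cannot be achieved for all $c^\dagger$ with smooth sources. The counting argument is of a kind familiar for underdetermined systems [9, §2.3.8].

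**Proposition 4.2.** *Let $f_1,\dots,f_N\in C^\infty(\overline\Omega)$, with $f_1$ nonnegative and nonzero. Let $c^\dagger\in\mathcal A$ be smooth on some ball $B\Subset\Omega$. Then $\mathcal N(F'(c^\dagger))$ is infinite dimensional. In every $L^r$-neighborhood of $c^\dagger$, condition (1.4) fails, and (1.3) fails for every family $L$ and every $\eta<1$.*

*Proof.* Write $A=A_{c^\dagger}$ and $u_k=u_{f_k}(c^\dagger)$. Consider the solutions $z$ of $\Delta z=c^\dagger z$ on a ball in $B$. The equation expresses every derivative of $z$ of order at most $M$ through the $O(M^{d-1})$ derivatives $\partial^\gamma z$ with $|\gamma|\le M$ and $\gamma_d\le1$. The coefficients are smooth and independent of $z$.

Hence a differential operator $P$ of order at most $M$ annihilates all products $u_kz$ if its $\binom{M+d}{d}$ coefficients satisfy $O(NM^{d-1})$ homogeneous linear equations with smooth coefficients. For large $M$ there are more unknowns than equations. On a small ball $B'\Subset B$ where this system has constant rank, it has a smooth, nowhere vanishing solution.

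Let $h=P^*\varphi$ with $\varphi\in C_c^\infty(B')$. Then $\int hu_kz=0$ for every solution $z$ in $B'$. Taking $z=A^{-1}\phi$ with $\phi$ supported outside $\overline{B'}$ shows that $A^{-1}(hu_k)$ vanishes outside $\overline{B'}$. Thus $F'(c^\dagger)h=0$. Nonzero $h$ of this form can be supported in any ball contained in $B'$, so the null space is infinite dimensional.

Fix such an $h\ne0$. Let $u=u_1$, and let $\dot u,\ddot u$ be the first two derivatives of $u_{f_1}(c^\dagger+\tau h)$ at $\tau=0$. Then
$$A\dot u=-hu,\qquad A\ddot u=-2h\dot u,$$
and $\psi=\dot u/u$ is a nonzero element of $C_c^\infty(B)$. Let $v>0$ solve $Av=\chi_\Gamma\,dS$. Expanding the gradients gives
$$\langle A(u\psi),v\psi\rangle=\int_\Omega uv|\nabla\psi|^2+\tfrac12\langle Au,v\psi^2\rangle+\tfrac12\langle Av,u\psi^2\rangle ,$$
and the last term is zero. Therefore
$$\int_\Gamma\ddot u\,dS=-2\int_\Omega h\dot uv=2\langle A(u\psi),v\psi\rangle=\int_\Omega\big(2uv|\nabla\psi|^2+f_1v\psi^2\big)>0 .$$
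So $F(c^\dagger+\tau h)$ is not constant near $\tau=0$.

Condition (1.4) would make it constant, so (1.4) fails. Condition (1.3) would give
$$(1-\eta)\|F(c^\dagger+\tau h)-F(c^\dagger)\|\le|\tau|\,\|L(c^\dagger)h\|\le(1+\eta)\|F(c^\dagger+\tau h)-F(c^\dagger)\| .$$
The right side is $o(\tau)$, so $L(c^\dagger)h=0$. The left inequality then makes $F(c^\dagger+\tau h)$ constant for small $\tau$. Hence (1.3) fails as well. $\square$

**Remark 4.1.** The experiment in [14, §4.3] thus lies outside the convergence theory of that paper. We do not know whether its 25 Gaussians make $F$ injective on $\mathcal P_0$. By Theorem 3.6, two of them make $F$ injective on all of $\mathcal P$ once one of the two receives a suitable, arbitrarily small $C^\infty$ perturbation. By Proposition 4.2, this happens although the derivative has an infinite-dimensional null space at every point of $\mathcal P$.
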